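# Stiffness-Free Sensitivity Bounds for the Peano–Baker Series of Kinetic Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the state-transition matrix of a time-dependent first-order kinetic scheme (a master equation) with $n$ states can react to relative perturbations of its rates. Suppose the rates are constant on each of $K$ time intervals, and put $\kappa=C_n\log^{n-2}(K+1)$. We prove that every time-dependent perturbation of relative size $\delta\le1/\kappa$ changes the state-transition matrix by at most $\kappa\delta$. The bound does not involve the rates, the lengths of the intervals or any spectral gap, and the exponent $n-2$ is optimal. Consequently, for such schemes, the exponential algorithm for the sensitivity matrix has error $\mathcal O(\kappa^2\delta)$ at any stiffness, provided its frozen rates and fluxes have relative accuracy $\delta\le1/(5\kappa)$. A weaker estimate holds for nonlinear mass-action networks that admit a non-increasing polyhedral norm. The proof also bounds the level-$k$ Fourier mass of oblivious read-once branching programs of width $w\ge3$ and length $N$ by $\mathcal O(1+w^{-1}\log N)^{(w-2)k}$.

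**Keywords:** Sensitivity analysis, Peano–Baker series, stiff equations, Markov generators, error analysis

**MSC Classification:** 65L04, 65L70, 60J27, 92C45

## 1 Introduction

Models of biochemical pathways combine reactions whose speeds differ by many orders of magnitude, and they are often driven by time-dependent inputs. Fitting such a model, $\dot{\mathbf x}=f(t,\mathbf x,\mathbf p)$, requires the sensitivity matrix $\mathbf S=\partial\mathbf x/\partial\mathbf p$. It solves

$$\dot{\mathbf S}=A(t)\mathbf S+B(t),\qquad \mathbf S(0)=0,\qquad A=\nabla_xf,\quad B=\nabla_pf. \tag{1.1}$$

Eriksson, Kramer, Milinanni and Nyquist [1] propose to approximate $\mathbf S$ after the trajectory has been computed, so that the stiffness of (1.1) does not determine the step size. They prove second-order convergence of a truncated Peano–Baker series, with a constant that is exponential in $T\sup\|A\|$. On very stiff steps they instead freeze $A$ and $B$ and use a matrix exponential. They give no error estimate for this *Exp algorithm* away from equilibrium.

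Freezing changes each reaction rate by a small relative amount, but possibly by an enormous absolute amount. The underlying question is therefore how much a small relative change of time-dependent rates can alter a state-transition matrix. We study it when $A(t)$ is a Markov generator on $n$ states. Write $\Lambda$ for the time integral of the largest exit rate.

Three lines of work bear on this question.

1. For constant rates, the stationary distribution has relative sensitivity $\mathcal O(n)$, whatever the rates [2, 3]. The entrywise bounds of [4] for the matrix exponential grow with the rates.
2. For transients, there are bounds in terms of a mixing rate [5]. There are also Cramér–Rao bounds [6], which give sensitivities of order $\sqrt\Lambda$.
3. A discrete version arises in the *coin problem* for branching programs of width $w$ and length $N$ [7, 8]. There the first-order response is $\mathcal O(\log N)^{w-2}$ [8, 9], and the response of order $k$ is $\mathcal O(\log N)^{wk}$ [10]. The length $N$ plays the role of $\Lambda$, so these bounds also diverge in the stiff limit.

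Our main result removes the rates altogether. If $A$ is constant on each of $K$ intervals, then sufficiently small relative perturbations, with arbitrary time dependence, are amplified by at most $C_n\log^{n-2}(K+1)$. For arbitrary $A$ we obtain the factor $C^n(1+n^{-1}\log(1+\Lambda))^{n-2}$. Both bounds control all orders of the perturbation series, and both have the optimal exponent. From the first we derive an error estimate for the Exp algorithm that is uniform in the rate constants. The discrete inequality behind the second improves the exponent $wk$ of [10] to $(w-2)k$, the value conjectured there.

Section 2 formulates the problem. Section 3 states the perturbation bounds, and Section 4 states the error estimates for $\mathbf S$. The upper bounds are proved in Section 5. Section 6 contains the matching example and the application to branching programs, and Section 7 concludes.

### 1.1 Motivation

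A sampler for the posterior distribution of the log-rates visits parameter values of very different stiffness. An error estimate is useful to it only if it holds uniformly over those values.

Stability alone does not provide such an estimate. A planar rotation through the angle $\Lambda$ is an isometry, yet a relative change $\delta$ in its speed changes the angle by $\delta\Lambda$. Kinetic schemes behave differently because fast reactions merge states. Our proof turns this observation into an induction on $n$.

### 1.2 Notation

Let $\mathfrak B$ be any finite-dimensional complex Banach algebra with norm $|\cdot|$ and $|1|=1$. The reader may think of $\mathbb C$; other algebras are used in Sections 5.4 and 6.2. No constant depends on $\mathfrak B$.

For a matrix $M$ over $\mathfrak B$, set $\|M\|=\max_j\sum_i|M_{ij}|$, and let $|M|$ be the matrix with entries $|M_{ij}|$. Inequalities between real matrices are entrywise. We write $I$ for the identity, $J$ for a matrix of ones and $\mathbf e_j$ for the coordinate vectors. The notation $X\lesssim Y$ means $X\le C_nY$, where $C_n$ depends only on $n$.

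## 2 Problem Formulation

Consider a mass-action network with a nonnegative solution on $[0,T]$:

$$\dot{\mathbf x}=\sum_r\boldsymbol\nu_rv_r,\qquad v_r=e^{p_r}w_r(t)\prod_jx_j^{y_{rj}},\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^n. \tag{2.1}$$

The inputs $w_r\ge0$ are bounded and measurable, and the $y_{rj}$ are nonnegative integers. Along the solution,

$$A=\sum_{r,j}\alpha_{rj}\,\boldsymbol\nu_r\mathbf e_j^{\mathsf T},\qquad \alpha_{rj}=\frac{\partial v_r}{\partial x_j}\ge0,$$

and column $r$ of $B$ is $\boldsymbol\nu_rv_r$.

The network is a *kinetic scheme* if each reaction converts one species $j$ into one other species $i$. Then $\boldsymbol\nu_r=\mathbf e_i-\mathbf e_j$ and $\dot{\mathbf x}=A(t)\mathbf x$. The matrix $A(t)$ is a *generator*: its off-diagonal entries are nonnegative and its columns sum to zero. All generators below are integrable in time, and $\Phi_A(t;s)$ denotes the state-transition matrix of $A$.

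**Definition 1.** A *$\delta$-perturbation* of a generator $A$ is a measurable matrix function $R$ over $\mathfrak B$ with zero column sums and

$$|R_{ij}(t)|\le\delta A_{ij}(t)\qquad(i\ne j).$$

A number $\kappa\ge1$ is a *condition bound* for $A$ if

$$\|\Phi_{A+R}(t;s)-\Phi_A(t;s)\|\le\kappa\delta$$

for all $0\le s\le t\le T$, all $\delta\le1/\kappa$, all $\mathfrak B$ and all $\delta$-perturbations $R$.

The Peano–Baker series in $R$ around $A$ is $\Phi_{A+R}=\sum_{k\ge0}\mathbf I_k$, where

$$\mathbf I_0=\Phi_A,\qquad \mathbf I_{k+1}(t;s)=\int_s^t\Phi_A(t;\tau)R(\tau)\mathbf I_k(\tau;s)\,d\tau. \tag{2.2}$$

If $\kappa$ is a condition bound, Cauchy's estimate for $z\mapsto\Phi_{A+zR}-\Phi_A$ gives, for every $\delta$,

$$\|\mathbf I_k\|\le(\kappa\delta)^k. \tag{2.3}$$

In particular, each column $\mathbf S^r$ of the sensitivity matrix of a kinetic scheme satisfies $\|\mathbf S^r\|_1\le\kappa\|\mathbf x_0\|_1$.

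## 3 Bounds for the Peano–Baker Series

**Theorem 3.1.** *For each $n\ge2$ there is a constant $C_n$ with the following property. If an $n\times n$ generator is constant on each of $K$ intervals partitioning $[0,T]$, then it has the condition bound*

$$\kappa_n(K)=C_n\log^{n-2}(K+1).$$

The perturbation need not be piecewise constant. This allows us to pass to continuously varying inputs.

**Corollary 3.2.** *Suppose $A_{ij}(t)=k_{ij}w_{ij}(t)$ for $i\ne j$, with arbitrary constants $k_{ij}\ge0$ and positive functions $w_{ij}$. Suppose the total variations of the $\log w_{ij}$ sum to at most $V$. Then $C_n'\log^{n-2}(V+2)$ is a condition bound, where $C_n'$ depends only on $n$.*

With no assumption on the time dependence, the stiffness enters through a logarithm.

**Theorem 3.3.** *There is an absolute constant $C$ such that every $n\times n$ generator, $n\ge2$, has the condition bound*

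$$C^n\Big(1+\frac{\log(1+\Lambda)}n\Big)^{n-2},\qquad \Lambda=\int_0^T\max_j|A_{jj}(t)|\,dt.$$

The logarithms are needed even for the first derivative with respect to a single rate constant.

**Theorem 3.4.** *Let $n\ge3$ and $K\ge e^{10(n-2)}$. There is a kinetic scheme with $n$ species, constant on each of at most $K$ intervals, with $\Lambda\le K$ and $\|\mathbf x_0\|_1=1$, for which an entry of $\mathbf S(T)$ has modulus at least*

$$\frac18\Big(\frac{\log K}{10(n-2)}\Big)^{n-2}.$$

Thus Theorem 3.1 is optimal up to the value of $C_n$. Theorem 3.3 is optimal up to the value of $C$ in the range $3\le n\le2+\frac1{10}\log\Lambda$.

## 4 Error Analysis of the Exp Approximation of $\mathbf S$

Let $0=t_0<\dots<t_K=T$ be any grid, with approximate states $\hat{\mathbf x}_k\ge0$. A hat on $A$, $B$, $\alpha_{rj}$ or $v_r$ denotes its value at $(t_k,\hat{\mathbf x}_k)$, held constant on $[t_k,t_{k+1})$. The Exp algorithm solves (1.1) exactly with these frozen coefficients:

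$$\hat{\mathbf S}_{k+1}=e^{\Delta t_k\hat A}\hat{\mathbf S}_k+\int_0^{\Delta t_k}e^{s\hat A}\,ds\;\hat B,\qquad \hat{\mathbf S}_0=0.$$

**Assumption 1.** For some $\delta>0$, all $r,j$ and almost all $t$,

$$|\alpha_{rj}-\hat\alpha_{rj}|\le\delta\hat\alpha_{rj},\qquad |\hat v_r-v_r|\le\delta v_r.$$

The rate constants cancel from these inequalities. For reactions of order at most $d$, they hold with $\delta=e^{(d+1)\eta}-1$ if the inputs and reactant concentrations stay within a factor $e^\eta$ of their frozen values. The grid must therefore resolve the trajectory in relative terms, but $\Delta t_k\|A\|$ is unrestricted.

**Theorem 4.1.** *Let (2.1) be a kinetic scheme and put $\kappa=\kappa_n(K)$. If Assumption 1 holds with $\delta\le1/(5\kappa)$, then for all $k$ and $r$,*

$$\|\hat{\mathbf S}^r_k-\mathbf S^r(t_k)\|_1\le25\,\kappa^2\delta\,\|\mathbf x_0\|_1 .$$

**Remark 1.** To accommodate concentrations that start at zero, one may allow $|\hat v_r-v_r|\le\delta v_r+\zeta(t)$ with $\zeta\ge0$. By linearity and $\|\Phi_{\hat A}\|=1$, this adds at most $2\int_0^T\zeta$ to the bound.

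For nonlinear networks we use a structural condition of the kind studied in [11]. It concerns the reactions only, and not their rates.

**Assumption 2.** The span $\mathcal S$ of the $\boldsymbol\nu_r$ carries a norm $\|\cdot\|_*$ whose unit ball is a polytope with $N\ge2$ vertices. This norm is non-increasing along $\dot{\mathbf z}=\boldsymbol\nu_rz_j$ whenever $y_{rj}>0$.

For example, $|z_S|+|z_C|+|z_P|$ is such a norm for $E+S\rightleftharpoons C\to E+P$.

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold, with $\delta\le1/\kappa$ and $\kappa=\kappa_N(K)$. Then $\|\Phi_{\hat A}(t;s)-\Phi_A(t;s)\|_*\le\kappa\delta$ on $\mathcal S$ for all $s\le t$, and*

$$\|\hat{\mathbf S}^r_k-\mathbf S^r(t_k)\|_*\le(\kappa+1)\,\delta\,\|\boldsymbol\nu_r\|_*\int_0^{t_k}v_r\,dt .$$

The last estimate contains the turnover of reaction $r$, but not the speeds of the other reactions.

## 5 Proof of the Bounds and Error Estimates

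In Sections 5.1–5.3 we transpose all matrices and replace $\mathfrak B$ by its opposite algebra. Generators, now called $Q$, have zero row sums, and $\|\cdot\|$ is the maximal row sum of norms. The perturbed transition matrix solves

$$\partial_t\Psi(s,t)=\Psi(s,t)(Q+R)(t),\qquad\Psi(s,s)=I.$$

The unperturbed one is $\Phi(s,t)$.

The Schwarz lemma, applied to the perturbations $zR$, gives the following reduction.

> **(S)** If $\|\Psi(s,t)\|\le b$ for all $s\le t$ and all $\delta_0$-perturbations, where $\delta_0\le1$, then $(b+1)/\delta_0$ is a condition bound.

### 5.1 Products of stochastic matrices

Fix $q\ge1$. A *layer* is a pair $(P,M)$, where $P$ is a stochastic matrix, $M_{ij}=P_{ij}(1+E_{ij})$ with $E_{ij}\in\mathfrak B$, and the rows of $M$ sum to $1$. Its *cost* is

$$\mu=\max_i\sum_jP_{ij}|E_{ij}|^q .$$

By Jensen's inequality, $\|M\|\le1+\mu^{1/q}$, and deleting rows or merging columns does not increase the cost.

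For a square layer, let $F$ be the random $0/1$ stochastic matrix with independent rows and mean $P$. Let $\gamma=1-\operatorname{per}P$ be the probability that $F$ is not a permutation matrix. Given all other rows, at most one choice of row $i$ completes a permutation. Hence the entries of row $i$ of $P$, other than a largest one, sum to at most $\gamma$. Hölder's inequality and $\sum_jP_{ij}E_{ij}=0$ then give

$$\sum_jP_{ij}|E_{ij}|\le2\gamma^{1-1/q}\mu^{1/q}. \tag{5.1}$$

We also use the elementary inequality

$$a^{1-1/q}b^{1/q}\le\theta a+\theta^{1-q}b\qquad(a,b\ge0,\ \theta>0). \tag{5.2}$$

**Lemma 5.1.** *Let $(P,M)$ have cost $\omega$. Let the square layer $(P',M')$ have cost $\mu$, and put $\gamma=1-\operatorname{per}P'$. Then $(PP',MM')$ is a layer of cost at most*

$$(1+\gamma/2)\,\omega+(24q)^q\mu\,(1+\omega).$$

*Proof.* Fix $i$. Draw $j$ from row $i$ of $P$, and then $l$ from row $j$ of $P'$. The relative perturbation of entry $(i,l)$ of the product is the conditional mean of $E_{ij}+(1+E_{ij})E'_{jl}$ given $l$. By Jensen's inequality, row $i$ costs at most $\mathbb E(a+b)^q$, where

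$$a=|E_{ij}|,\qquad b=(1+a)|E'_{jl}|.$$

Separating the cases $b\le a/q$ and $b>a/q$ shows that

$$(a+b)^q\le a^q+3qa^{q-1}b+(2q)^qb^q .$$

By (5.1), and (5.2) with $\theta=1/2$, the mean of the middle term given $j$ is at most

$$(\gamma a^q)^{1-1/q}\big((6q)^q(1+a)^q\mu\big)^{1/q}\le\tfrac12\gamma a^q+\tfrac12(12q)^q(1+a)^q\mu .$$

The last term has conditional mean at most $(2q)^q(1+a)^q\mu$. Now use $(1+a)^q\le2^q(1+a^q)$ and $\mathbb Ea^q\le\omega$. ∎

The next proposition is proved by removing one state at a time. Reducing the number of states by random restrictions is an idea from the coin problem [7, 8, 9]. Here it is applied to layers, a class that is preserved by the reduction, and the cost is tracked by a supermartingale.

**Proposition 5.2.** *Let $n\ge2$, $C_0=2880$ and $\beta_n=C_0(C_0q)^{n-2}$. If $n\times n$ layers $(P_t,M_t)$, $1\le t\le N$, have costs satisfying $\beta_n^q\sum_t\mu_t\le1$, then*

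$$\|M_1\cdots M_N-P_1\cdots P_N\|\le\tfrac14 .$$

*Proof.* **Two states.** Suppose first only that $4^q\sum\mu_t\le1$. The two entries in a row of $M_t-P_t$ are negatives of each other. By (5.1) and (5.2), each has norm at most

$$\eta_t=\gamma_t/4+4^{q-1}\mu_t .$$

Also $|(P_t)_{11}-(P_t)_{21}|=|\det P_t|\le1-\gamma_t$.

Let $\mathbf u_t=M_{t+1}\cdots M_N\mathbf e_1$, and let $d_t$ be the norm of the difference of its two entries. Then $d_N=1$ and

$$d_{t-1}\le(1-\gamma_t+2\eta_t)d_t=(1-2\eta_t+4^q\mu_t)d_t .$$

The factor is at most $1+4^q\mu_t/2$, so $d_t\le2$ for all $t$. Summing the inequality gives $\sum\eta_td_t\le3/2$.

The first column of the difference of the two products is

$$\sum_tP_1\cdots P_{t-1}(M_t-P_t)\mathbf u_t .$$

Its entries have norm at most $\sum\eta_td_t$, and the second column is its negative. The difference therefore has norm at most $3$.

Under the hypothesis of the proposition, this bound persists when every $E_{ij}$ is multiplied by $z$ with $|z|\le12$. The Schwarz lemma gives $1/4$.

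**An estimate without smallness.** Assume the proposition for $n-1$, and put $\beta=\beta_{n-1}$. We claim that all sequences of $(n-1)\times(n-1)$ layers satisfy

$$\|M_1\cdots M_N\|\le\tfrac54\prod_t(1+\beta^q\mu_t). \tag{5.3}$$

Cut the sequence into segments, ending a segment as soon as its sum $\sigma=\beta^q\sum\mu_t$ exceeds $1$. Apply the proposition to all but the last layer of such a segment. The product over the segment then has norm at most

$$\tfrac54\big(1+\sigma^{1/q}/\beta\big)\le1+\sigma\le\prod_{t\in\text{segment}}(1+\beta^q\mu_t).$$

The remaining incomplete segment has norm at most $5/4$. This proves (5.3).

**Induction step.** Independently for each $t$, replace the $n\times n$ layer $(P_t,M_t)$ by one of

$$(P_t,\,2M_t-P_t)\qquad\text{and}\qquad(F_t,F_t),$$

each with probability $1/2$. The random product $\Pi$ of the second components has mean $M_1\cdots M_N$.

Call $t$ a *collision* if the second option is chosen and $F_t$ is not a permutation matrix. This has probability $\gamma_t/2$. The collisions divide the other layers into runs, which may be empty. The cost of a run is the cost of its product.

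At a collision, $F_t$ has a zero column. Thus $F_t=U_tU_t'$ with $0/1$ stochastic factors of sizes $n\times(n-1)$ and $(n-1)\times n$. A run between two collisions, multiplied by the adjacent factors, is an $(n-1)\times(n-1)$ layer of no greater cost. A first or last run of cost $\omega$ has norm at most $2(1+\beta^q\omega)$. By (5.3),

$$\|\Pi\|\le5\prod_{\text{runs}}(1+\beta^q\omega_{\rm run}). \tag{5.4}$$

Let $\omega_t$ be the cost of the unfinished run after step $t$, and define

$$Z_t=(1+2\beta^q\omega_t)\prod_{\text{runs finished by }t}(1+\beta^q\omega_{\rm run}),\qquad Z_0=1 .$$

Put $\omega=\omega_{t-1}$ and $b_t=(48q)^q\mu_t$. Step $t$ affects the factor $1+2\beta^q\omega$ of $Z_{t-1}$ as follows.

- The first option has cost $2^q\mu_t$. By Lemma 5.1 it increases the factor by at most $\beta^q\gamma_t\omega+2\beta^qb_t(1+\omega)$.
- A permutation leaves the factor unchanged.
- A collision decreases the factor by $\beta^q\omega$.

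The first and third cases have probabilities $1/2$ and $\gamma_t/2$, so the terms containing $\gamma_t$ cancel in the mean. Hence $\mathbb EZ_t\le(1+\beta^qb_t)\,\mathbb EZ_{t-1}$, and (5.4) gives

$$\|M_1\cdots M_N\|\le5\,\mathbb EZ_N\le5\exp\Big((48q\beta)^q\sum_t\mu_t\Big).$$

When the exponent is at most $1$, the difference from $P_1\cdots P_N$ has norm at most $15$. Since $\beta_n=60\cdot48q\beta$, the Schwarz lemma on $|z|\le60$ completes the induction. ∎

*Proof of Theorem 3.3.* Partition $[s,t]$ into short intervals. On each, set $P=I+\int Q$ and $M=P+\int R$. For a fine partition, $h_i=1-P_{ii}\le1/2$.

The off-diagonal entries of row $i$ cost at most $\delta^qh_i$. The diagonal entry costs at most

$$(1-h_i)\Big(\frac{\delta h_i}{1-h_i}\Big)^q\le\delta^qh_i .$$

The total cost is therefore at most $2\delta^q\Lambda$. As the partition is refined, the products of the matrices $M$ converge to $\Psi(s,t)$.

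Take $q=1+n^{-1}\log(1+\Lambda)$, so that $(2\Lambda)^{1/q}\le2e^n$. Proposition 5.2 gives $\|\Psi(s,t)\|\le5/4$ for $\delta\le(2e^n\beta_n)^{-1}$. Apply (S). ∎

### 5.2 A single interval of arbitrary stiffness

We next show that an interval on which $Q$ is constant behaves almost like one layer, however many reactions occur in it. For constant $Q$, write

$$P(t)=e^{tQ},\qquad G=(I-Q)^{-1}=\int_0^\infty e^{-t}P(t)\,dt .$$

These are commuting stochastic matrices. The level-set argument in the next lemma is related to arguments for cut-balanced consensus systems [12].

**Lemma 5.3.** *Let $Q$ be constant and $0<\delta\le2^{-n-2}$. Then every $\delta$-perturbation satisfies*

$$|\Psi(0,1)-P(1)|\lesssim\delta G^2.$$

*Proof.* Define $W_{vl}(t)=\sum_{j\ne v}Q_{vj}|P_{jl}(t)-P_{vl}(t)|$. We first prove

$$G\int_0^\infty e^{-t}W(t)\,dt\le2^{n+1}G. \tag{5.5}$$

Fix $i$ and $l$. Let $Q^*$ be $Q$ with an additional jump to $i$, at rate $1$, from every other state. Row $i$ of $G$ is a stationary distribution $\pi$ of $Q^*$. The vector $u(t)=e^{tQ^*}\mathbf e_l\ge0$ differs from $e^{-t}P(t)\mathbf e_l$ by a multiple of the vector of ones.

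Put $c_{vj}=\pi_vQ^*_{vj}$ for $v\ne j$. Entry $(i,l)$ of the left side of (5.5) is at most

$$\int_0^\infty\sum_{v\ne j}c_{vj}|u_j-u_v|\,dt.$$

For a nonempty proper set $\Omega$ of states, let

$$c(\Omega)=\sum_{v\in\Omega,\,j\notin\Omega}c_{vj},\qquad g_\Omega=\Big(\min_\Omega u-\max_{\Omega^c}u\Big)_+ .$$

Stationarity gives $c(\Omega)=c(\Omega^c)$. Writing each difference as a sum of consecutive gaps, we obtain

$$\sum_{v\ne j}c_{vj}|u_j-u_v|=2\sum_\Omega c(\Omega)g_\Omega .$$

Now consider

$$H_\Omega(t)=\min_{y\in\mathbb R}\Big[\pi(\Omega)y+\sum_v\pi_v(u_v(t)-y)_+\Big].$$

For each $y$ the bracket is non-increasing in $t$, by Jensen's inequality and stationarity. Hence $H_\Omega$ is non-increasing. Taking $y=0$ gives $H_\Omega(0)\le\pi_l$.

Moreover, $H_\Omega\ge\sum_{v\in\Omega}\pi_vu_v\ge0$. The first inequality is an equality on the open set of times where $g_\Omega>0$. On that set, stationarity gives

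$$H_\Omega'=\sum_{v\in\Omega,\,j\notin\Omega}(c_{vj}u_j-c_{jv}u_v)\le-c(\Omega)g_\Omega .$$

Thus $\int_0^\infty c(\Omega)g_\Omega\,dt\le\pi_l=G_{il}$. Summing over $\Omega$ proves (5.5).

Since $R$ has zero row sums, $|R(\tau)P(t)|\le\delta W(t)$. With $*$ denoting convolution in time, the series (2.2) yields

$$|\Psi(s,t)-P(t-s)|\le D(t-s),\qquad D=\sum_{k\ge1}\delta^k\,P*W^{*k}.$$

By (5.5), $\int_0^\infty e^{-t}D(t)\,dt\le2^{n+2}\delta G$. Hence $Y=P+D/\delta$ satisfies $\int_0^1Y\lesssim G$.

Markov's inequality, applied to each entry, provides one $\tau\in(0,1)$ with $Y(\tau)\lesssim G$ and $Y(1-\tau)\lesssim G$. Factoring $\Psi(0,1)=\Psi(0,\tau)\Psi(\tau,1)$ gives

$$|\Psi(0,1)-P(1)|\le\delta\,Y(\tau)Y(1-\tau)\lesssim\delta G^2. \qquad∎$$

To replace $G$ by $P$, we compare $P$ at nearby times. Part (a) below rests on a crude form of the steepest-increase inequality [13], for which we give a direct argument.

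**Lemma 5.4.** *Let $Q$ be constant and $m\ge1$ an integer. Then*

*(a) $P(s)G\lesssim P(s)$ for $s\ge1$;*

*(b) $P(s)\le(2n^2)^{n!}P(s+1)+2^{-m}J$ for $s\ge m$.*

*Proof.* An entry of a power of a stochastic matrix $X$ is a sum of weights of paths. Divide each path into windows of $n$ steps. Every window contains a closed subpath of length between $1$ and $n$.

(a) A path of length $n^2\,n!$ has $n\cdot n!$ windows. At least $n!$ of them contain closed subpaths of the same length $k$. Deleting $n!/k$ of these subpaths keeps the endpoints and does not decrease the weight. The number of paths is bounded in terms of $n$, so

$$X^{n^2n!}\lesssim X^{(n^2-1)n!}.$$

Take $X=P(\tau/n!)$ and multiply by $P(s-(n^2-1)\tau)$. This gives $P(s+\tau)\lesssim P(s)$ for $0\le\tau\le s/n^2$. By iteration, $P(s+t)\lesssim(1+t)^{C_n}P(s)$ for $s\ge1$ and $t\ge0$. Integrate against $e^{-t}$.

(b) Call a step *rare* if its probability is below $1/(2n^2)$. Given the past, a window contains a rare step with probability at most $1/2$. The paths of length $nm$ from a given state that have a rare step in every window therefore have total weight at most $2^{-m}$.

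For any other path, take the first window without a rare step, and the first closed subpath completed in it. If that subpath has length $k$, insert $n!/k$ further copies directly after it. The weight is multiplied by at least $(2n^2)^{-n!}$. The same rule selects the same subpath in the new path, so the operation is injective. Hence

$$X^{nm}\le(2n^2)^{n!}X^{nm+n!}+2^{-m}J .$$

Take $X=P(1/n!)$ and multiply on the left by $P(s-nm/n!)$. ∎

From now on, $\lambda(t)$ denotes the largest off-diagonal entry of $Q(t)$.

**Lemma 5.5.** *Let $m\ge1$ be an integer and $\delta m\le2^{-n-2}$. Suppose that $Q$ is constant on $(s,t)$, or that $\int_s^t\lambda\le2m$. Then every $\delta$-perturbation satisfies*

$$|\Psi(s,t)-\Phi(s,t)|\lesssim\delta m\,\big(\Phi(s,t)+2^{-m}J\big). \tag{5.6}$$

*Proof.* In the first case, rescale the interval to $[0,2m]$ and put $Z=P(2m)+2^{-m}J$. In this proof, $C$ and $C'$ denote constants depending only on $n$.

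We have $P(2m-k)\le C^kZ$ for $0\le k\le2m$. For $k\le m$ this follows from Lemma 5.4(b), and for $k>m$ from $J\le2^kZ$. Lemma 5.4(a) and $JG\le nJ$ give $ZG\lesssim Z$. Applying Lemma 5.3 to each unit interval, we obtain

$$|\Psi(0,2m)-P(2m)|\le\sum_{k=1}^{2m}\binom{2m}k(C\delta)^kP(2m-k)G^{2k}\le\big((1+C'\delta)^{2m}-1\big)Z\lesssim\delta mZ .$$

In the second case, $Q+n\lambda I\ge0$ and $|R|\le n\delta(Q+n\lambda I)$. Put $a=n\int_s^t\lambda\le2nm$. The ordinary Peano–Baker terms $T_k$ of $Q+n\lambda I$ are nonnegative and have row sums $a^k/k!$. Furthermore,

$$\Phi=e^{-a}\sum_kT_k,\qquad|\Psi-\Phi|\le e^{-a}\sum_k\big((1+n\delta)^k-1\big)T_k .$$

The terms with $k\le13nm$ contribute $\lesssim\delta m\,\Phi$. Since $(1+n\delta)^k-1\le n\delta2^k$, the others contribute at most

$$n\delta\,2^{-13nm}e^{4a}J\le n\delta\,2^{-m}J. \qquad∎$$

### 5.3 Removing the rates

Applying Proposition 5.2 directly to (5.6) would lose one logarithm too many. We avoid the loss by performing the first reduction, from $n$ to $n-1$ states, in continuous time.

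We use the following fact, which follows by expanding products. Suppose all products of consecutive matrices among $X_1,\dots,X_K$ have norm at most $b\ge1$, and $\|Y_k-X_k\|\le\eta$ for all $k$. Then

$$\|Y_i\cdots Y_j\|\le b(1+b\eta)^K. \tag{5.7}$$

*Proof of Theorem 3.1.* The case $n=2$ is contained in Theorem 3.3. Let $n\ge3$, $m=\lceil\log_2(K+1)\rceil$ and $\delta=c\,m^{2-n}$, where $c>0$ is small depending only on $n$. Subintervals of $[0,T]$ also satisfy the hypothesis. By (S), it therefore suffices to prove $\|\Psi(0,T)\|\lesssim1$.

Call a pair $(P,M)$ *tame* if $P$ is stochastic, the rows of $M$ sum to $1$, and

$$|M-P|\lesssim\delta m(P+2^{-m}J).$$

Then $\|M\|\lesssim1$. Since $\delta m\le1$, a product of a bounded number of tame pairs is tame.

**Blocks.** Put $s_0=0$. Given $s_k$, let $s_k'$ be the first time with $\int_{s_k}^{s_k'}\lambda=2m$. Let $s_{k+1}$ be the first partition point at or after $s_k'$. This produces at most $K$ blocks, and $Q$ is constant on each $(s_k',s_{k+1})$. A final interval with $\int\lambda<2m$ may remain. By Lemma 5.5 it contributes a bounded factor.

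**One collision in each block.** Let $v\to j$ be a transition of rate $\lambda(t)$, chosen in a piecewise constant way. Let $F(t)$ be the $0/1$ stochastic matrix that sends $v$ to $j$ and fixes the other states. Write

$$Q=Q^\circ+\tfrac12\lambda(F-I).$$

The generator $Q^\circ$ is $Q$ with that rate halved, so $R$ is a $2\delta$-perturbation of $Q^\circ$. Let $\Psi^\circ$ be the transition matrix of $Q^\circ+R$. Duhamel's formula on $[s_k,s_k']$ gives

$$\Psi(s_k,s_{k+1})=e^{-m}\,\Psi^\circ(s_k,s_k')\Psi(s_k',s_{k+1})+(1-e^{-m})X_k,$$

$$X_k=\mathbb E\big[\Psi^\circ(s_k,\tau_k)F(\tau_k)\Psi(\tau_k,s_{k+1})\big].$$

Here $\tau_k\in[s_k,s_k']$ has density proportional to $\lambda(\tau)\exp(-\frac12\int_{s_k}^\tau\lambda)$. By Lemma 5.5,

$$\|\Psi(s_k,s_{k+1})-X_k\|\lesssim e^{-m}\le1/K .$$

By (5.7), it remains to bound products of consecutive $X_k$.

**Reduction to $n-1$ states.** Take the $\tau_k$ independent, and factor $F(\tau_k)=U_kU_k'$ through $n-1$ states as before. A product of consecutive $X_k$ is then a mean of products consisting of two bounded end factors and consecutive matrices

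$$M_k=U_k'\,\Psi(\tau_k,s_k')\,\Psi(s_k',s_{k+1})\,\Psi^\circ(s_{k+1},\tau_{k+1})\,U_{k+1}.$$

Let $P_k$ be the same expression with $R=0$. By Lemma 5.5, $(P_k,M_k)$ is a tame pair of size $(n-1)\times(n-1)$, uniformly in the times $\tau_k$. Set

$$P_k'=\frac{P_k+2^{-m}J}{1+(n-1)2^{-m}},\qquad M_k'=M_k+P_k'-P_k .$$

Then $(P_k',M_k')$ is a layer whose cost satisfies $\mu_k^{1/q}\lesssim\delta m$. Also $\|M_k'-M_k\|\lesssim2^{-m}\le1/K$.

Choose $q=m$, so that $K^{1/q}\le2$. Then

$$\beta_{n-1}\Big(\sum_k\mu_k\Big)^{1/q}\lesssim m^{n-3}\cdot\delta m=c .$$

For small $c$, Proposition 5.2 bounds every product of consecutive $M_k'$ by $5/4$. By (5.7), products of consecutive $M_k$ have norm $\lesssim1$. The same then holds for the $X_k$. ∎

*Proof of Corollary 3.2.* For $0<\eta\le1$, divide $[0,T]$ into at most $1+V/\eta$ intervals on which every $\log w_{ij}$ oscillates by at most $\eta$. Freeze $A$ on each of them to obtain $\hat A$. If $R$ is an $\eta$-perturbation of $A$, then $A+R-\hat A$ is a $5\eta$-perturbation of $\hat A$.

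Take $\eta=c\log^{2-n}(V+2)$. For $c$ small depending only on $n$, we have $5\eta\,C_n\log^{n-2}(2+V/\eta)\le1$. Theorem 3.1 gives $\|\Phi_{A+R}\|\le2$, and (S) applies. ∎

### 5.4 The error estimates

We return to the column convention.

*Proof of Theorem 4.1.* Let $A_r$ be the contribution of reaction $r$ to $A$, so that $A_r\mathbf x=\boldsymbol\nu_rv_r$. Write $\hat v_r=(1+\delta\vartheta)v_r$ with $|\vartheta(t)|\le1$, and put $\Delta=A-\hat A$. Regard $\hat{\mathbf S}$ as the continuous solution of the frozen equation. The error $\mathbf E=\hat{\mathbf S}^r-\mathbf S^r$ satisfies

$$\dot{\mathbf E}=\hat A\mathbf E-\Delta\mathbf S^r+\delta\vartheta A_r\mathbf x .$$

Set $\varepsilon=1/(5\kappa)\ge\delta$. The vector $(\mathbf x,\ \varepsilon\mathbf S^r,\ \varepsilon^2\delta^{-1}\mathbf E)$ solves the linear system with matrix

$$\begin{pmatrix}\hat A&0&0\\0&\hat A&0\\0&0&\hat A\end{pmatrix}+\begin{pmatrix}\Delta&0&0\\ \varepsilon A_r&\Delta&0\\ \varepsilon^2\vartheta A_r&-\varepsilon\delta^{-1}\Delta&0\end{pmatrix}.$$

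Group the coordinates by species. The second matrix becomes an $n\times n$ matrix $R$ over the algebra of $3\times3$ matrices with the $\ell^1$ operator norm. Its columns sum to zero.

For $i\ne j$, Assumption 1 gives $|\Delta_{ij}|\le\delta\hat A_{ij}$ and $(A_r)_{ij}\le2\hat A_{ij}$. Hence

$$|R_{ij}|\le(\delta+2\varepsilon+2\varepsilon^2)\hat A_{ij}\le\hat A_{ij}/\kappa .$$

By Theorem 3.1, $\|\Phi_{\hat A+R}-\Phi_{\hat A}\|\le1$. Apply this to the initial vector $(\mathbf x_0,0,0)$. The unperturbed solution has third component zero, so $\varepsilon^2\delta^{-1}\|\mathbf E\|_1\le\|\mathbf x_0\|_1$. ∎

*Proof of Corollary 4.2.* We use the standard lifting of a polyhedral Lyapunov function [14]. Let the columns $X_a$ of a matrix $X$ be the vertices of the unit ball. For $y_{rj}>0$, Assumption 2 says that $\boldsymbol\nu_r\mathbf e_j^{\mathsf T}X_a$ lies in the tangent cone at $X_a$. It is therefore a nonnegative combination of the vectors $X_b-X_a$. Thus

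$$\boldsymbol\nu_r\mathbf e_j^{\mathsf T}X=X\Gamma_{rj}$$

for a constant $N\times N$ generator $\Gamma_{rj}$.

Put $\Gamma=\sum\alpha_{rj}\Gamma_{rj}$ and $\hat\Gamma=\sum\hat\alpha_{rj}\Gamma_{rj}$. Then $\Phi_AX=X\Phi_\Gamma$ and $\Phi_{\hat A}X=X\Phi_{\hat\Gamma}$. Moreover, $\Gamma-\hat\Gamma$ is a $\delta$-perturbation of $\hat\Gamma$. Theorem 3.1 gives $\|(\Phi_A-\Phi_{\hat A})X_a\|_*\le\kappa\delta$ at every vertex, which is the first claim.

The second claim follows from $\|\Phi_{\hat A}\|_*\le1$ and

$$\hat{\mathbf S}^r(t)-\mathbf S^r(t)=\int_0^t\Big[(\Phi_{\hat A}-\Phi_A)(t;s)\,\boldsymbol\nu_rv_r+\Phi_{\hat A}(t;s)\,\boldsymbol\nu_r(\hat v_r-v_r)\Big]ds. \qquad∎$$

## 6 Examples

### 6.1 Nested pulse trains

The construction is a continuous-time version of amplification by alternating AND–OR formulas [15], which also gives the lower bounds in the coin problem [7, 8].

*Proof of Theorem 3.4.* Label the species $0,\dots,n-1$, start with unit mass in species $0$, and put $\tau=\log K/(10(n-2))\ge1$. For the moment, allow instantaneous transfers of all mass from one species to another.

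We define protocols $\mathcal P_d$ on the species $0,\dots,d$. Started in $0$, protocol $\mathcal P_d$ leaves a fraction $e^{-\tau_d}$ in $0$ and the rest in $d$.

- Protocol $\mathcal P_1$ runs the reaction $0\to1$ at rate $e^p$ for time $\tau$. Thus $\tau_1=e^p\tau$.
- Protocol $\mathcal P_{d+1}$ repeats the following $m_d$ times: run $\mathcal P_d$, transfer $0\to d+1$, and transfer $d\to0$.

Then $\tau_{d+1}=m_d\,\varphi(\tau_d)$, where $\varphi(s)=-\log(1-e^{-s})$. We have $e^{-s}\le\varphi(s)\le|\varphi'(s)|$, and $\varphi(s)<1$ for $s\ge1$.

We can therefore choose the integers $m_d$ so that, at $p=0$,

$$\tau_d\in[\tau,\tau+1]\quad(d\le n-2),\qquad\tau_{n-1}\in[1,2].$$

They satisfy $m_d\le(\tau+1)e^{\tau+1}\le e^{3\tau}$. Each level multiplies the number of pulses and transfers by at most $3e^{3\tau}\le e^{5\tau}$. Hence $\mathcal P_{n-1}$ has at most $\sqrt K$ of them.

Since $|d\log\tau_{d+1}/d\log\tau_d|\ge\tau_d\ge\tau$, we obtain at $p=0$

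$$\big|\partial_pe^{-\tau_{n-1}}\big|\ge\tau_{n-1}e^{-\tau_{n-1}}\,\tau^{n-2}\ge\tfrac14\tau^{n-2}.$$

Now replace each transfer by a reaction of rate $1$ running for time $\sqrt K$. None of these is the reaction $0\to1$, and the resulting scheme has $\Lambda\le K$. Each transfer matrix changes by $2e^{-\sqrt K}$ in norm.

The derivative of the whole product is a sum of at most $\sqrt K$ products. Each consists of stochastic matrices and one factor of norm $2\tau e^{-\tau}\le1$. The derivative therefore changes by at most $2Ke^{-\sqrt K}\le1/8$, and remains at least $\frac18\tau^{n-2}$ in modulus. ∎

### 6.2 Read-once branching programs

An oblivious read-once branching program of width $w$ and length $N$ computes

$$h(\xi)=\mathbf e_1^{\mathsf T}F_1(\xi_1)\cdots F_N(\xi_N)\,\mathbf a,\qquad\xi\in\{\pm1\}^N.$$

Here the $F_t(\pm1)$ are $w\times w$ row-stochastic $0/1$ matrices and $\mathbf a\in\{0,1\}^w$. Write $h=\sum_\Omega\hat h(\Omega)\prod_{t\in\Omega}\xi_t$ for its Fourier expansion.

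**Corollary 6.1.** *There is an absolute constant $C$ such that, for all $w\ge3$ and $k\ge1$,*

$$\sum_{|\Omega|=k}|\hat h(\Omega)|\le\Big[C\Big(1+\frac{\log N}w\Big)\Big]^{(w-2)k}.$$

*Proof.* Let $\mathfrak B$ be the algebra of functions on $\{\pm1\}^N$, normed by the sum of the moduli of the Fourier coefficients. Write $F_t(\xi_t)=P_t+\xi_tD_t$, so that $|D_t|\le P_t$. For $\rho>0$, the pair $(P_t,P_t+\rho\xi_tD_t)$ is a layer of cost at most $\rho^q$.

Take $q=1+w^{-1}\log N$ and $\rho=(e^w\beta_w)^{-1}$. Since $N^{1/q}\le e^w$, Proposition 5.2 gives

$$\sum_{\Omega\ne\emptyset}\rho^{|\Omega|}|\hat h(\Omega)|\le\tfrac14 .$$

Finally, $1/\rho\le(Cq)^{w-2}$ for $w\ge3$. ∎

## 7 Conclusion and Future Work

For a fixed number $n$ of states, the worst-case amplification of relative rate errors by a kinetic scheme with $K$ constant pieces is of exact order $\log^{n-2}(K+1)$, whatever the rates. For kinetic schemes, this justifies computing sensitivities from a stored trajectory by the exponential formula on arbitrarily stiff steps, provided the grid resolves the rates and fluxes in relative terms.

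Several questions remain. The constant $C_n$ produced by Lemma 5.4 is far too large for practical error control, and we do not know whether Theorem 3.1 holds with the dependence on $n$ found in Theorem 3.3. We have not shown that the square $\kappa^2$ in Theorem 4.1 is necessary. For nonlinear networks, our estimate needs Assumption 2 and contains the turnover of the perturbed reaction. We have not verified that assumption for the PKA and CaMKII models of [1].
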